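# Counting Local Minimizers of a Quadratic Function With an Orthonormality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** A quadratic function on a sphere in $\mathbb R^n$ may have $2n$ stationary points, but Martínez proved that at most one of them is a local–nonglobal minimizer. We ask how much of this theorem survives when the unknown is an $n\times p$ matrix with orthonormal columns, as in the unbalanced Procrustes problem. For fixed $p$, the generic number of stationary points is $O(n^p)$. We prove that, for every fixed $p\ge 95$, the largest possible number of strict local minimizers is $\Theta(n^p)$. Thus the second order conditions, which save a factor $n$ on the sphere, save only a constant factor for these $p$. For the remaining $p\ge2$ we prove that the order lies between $n^{p-1}$ and $n^p$.

## 1. Introduction

The subject of this paper is the problem

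$$\text{Minimize } q(S)=\tfrac12\operatorname{tr}(S^TGS)+\operatorname{tr}(g^TS)\qquad s.t.\quad S^TS=\Delta^2I, \tag{1.1}$$

where $S,g\in\mathbb R^{n\times p}$, $n\ge p$, $G=G^T$ and $\Delta>0$. Adding a multiple of $I$ to $G$ changes $q$ by a constant on the feasible set. So (1.1) is equivalent to the unbalanced Procrustes problem of minimizing $\|AS-B\|$ over matrices with orthonormal columns. Here and below, $\|\cdot\|$ is the Frobenius norm.

Let $\nu(n,p)$ be the largest number of strict local minimizers that (1.1) can have. For $p=1$ there is at most one local–nonglobal minimizer, by the theorem of Martínez [7], and $\nu(n,1)$ is bounded. The motivation in [7] is that local minimizers are the candidates for a solution when further constraints are present but inactive. The number $\nu(n,p)$ measures how long this list of candidates can be for matrices.

The closest earlier work is of three kinds.

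(a) *The Procrustes problem.* Eldén–Park [5] extended the secular equation to (1.1), and optimality conditions are given in [3, 5, 12]. An example with $p=2$ and a local–nonglobal minimizer appears in [3, Example 2.9]. Viklands [11] conjectured the bound $2^p$ for the number of minimizers of a weighted problem which contains (1.1). Shu [10] proved that (1.1) is NP-hard when $p$ is part of the input.

(b) *One quadratic constraint.* Under a joint definiteness assumption, Ai–Zhang–Yuan [1] proved that a general quadratic constraint allows at most two local–nonglobal minimizers.

(c) *Several quadratic constraints.* If (1.1) is regarded as a general problem with $p(p+1)/2$ quadratic constraints, the count of stationary points in Nie–Ranestad [9] has order $n^{p(p+1)/2}$. Degtyarev–Itenberg–Kharlamov [4] showed that an intersection of three real quadrics can have quadratically many components. Their quadrics are chosen freely, whereas in (1.1) the constraints are prescribed and all the columns share one Hessian.

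We prove the following estimates:

$$\nu(n,p)\le 2^{p^2}(2n)^p\qquad (p\ge1),\tag{1.2}$$

$$\nu(n,p)\ge \big(2\lfloor n/(6p^2)\rfloor\big)^{p-1}\qquad (p\ge2),\tag{1.3}$$

$$\nu(n,p)\ge \lfloor n/(4p^2)\rfloor^{\,p}\qquad (p\ge 95).\tag{1.4}$$

For almost every $g$, the right side of (1.2) bounds the number of all stationary points. Estimate (1.3) excludes any bound independent of $n$. It still leaves room for the estimate $\nu(n,p)=O(n^{p-1})$, which would extend the factor $n$ saved in [7]. Our main result is (1.4), which shows that this extension fails for $p\ge95$ and that the exponent in (1.2) is then exact. We do not determine the exponent for $2\le p\le94$.

All the minimizers we construct are *nondegenerate*, that is, they satisfy the second order sufficient conditions. They therefore persist on open sets of data.

The idea is to start with a continuum of minimizers along which $d$ eigenvalues of the Lagrange multiplier vary independently. We add $O(k)$ rows which make each of these eigenvalues prefer $k$ values, and so obtain $k^d$ minimizers. The simplest continuum has $d=p-1$, because the determinant of its multiplier is constant. Most of the work goes into finding one whose eigenvalues satisfy no relation.

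Section 2 develops the tools. Section 3 proves (1.3), Section 4 proves (1.4), and Section 5 proves (1.2). In Section 6 we return to problems with additional constraints.

## 2. Local Minimizers and the Secular Function

We may assume that $G=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$. Let $c_1^T,\dots,c_n^T$ be the rows of $g$. We write $\lambda+\Lambda$ for $\lambda I+\Lambda$, and $\operatorname{ind}$ for the number of negative eigenvalues. The *index* of a critical point is the number of negative eigenvalues of the Hessian there.

A feasible $S$ is stationary if

$$GS+S\Lambda+g=0\tag{2.1}$$

for a symmetric $p\times p$ matrix $\Lambda$. This multiplier is determined by $S$. For symmetric $\Lambda$ such that all the matrices $\lambda_i+\Lambda$ are nonsingular, define

$$h(\Lambda)=\Delta^2\operatorname{tr}\Lambda+\sum_{i=1}^n c_i^T(\lambda_i+\Lambda)^{-1}c_i .\tag{2.2}$$

For such $\Lambda$, the operator $\mathcal L Z=GZ+Z\Lambda$ is invertible, and (2.1) has one solution $S$. Its rows are $-c_i^T(\lambda_i+\Lambda)^{-1}$. Differentiation gives

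$$\nabla h(\Lambda)=\Delta^2I-S^TS,\qquad \tfrac12\nabla^2h(\Lambda)[H,H]=\langle SH,\mathcal L^{-1}(SH)\rangle .\tag{2.3}$$

The first lemma is a standard inertia argument. For $p=1$ and a multiplier between the two largest poles of $h$, it gives the sufficient condition of [7, Theorem 2.3(iii)].

**Lemma 2.1.** If $\Lambda$ is a nondegenerate critical point of $h$ with index $\sum_i\operatorname{ind}(\lambda_i+\Lambda)$, then the solution $S$ of (2.1) is a nondegenerate local minimizer of (1.1).

**Proof.** By (2.3), $S$ is feasible. The normal space at $S$ is $\mathcal N=\{SH\mid H=H^T\}$, and the tangent space is $\mathcal T=\mathcal N^\perp$. The Hessian of the Lagrangian is the nondegenerate form $\langle Z,\mathcal LZ\rangle$, whose index is $\sum_i\operatorname{ind}(\lambda_i+\Lambda)$.

The orthogonal complement of $\mathcal T$ with respect to this form is $\mathcal L^{-1}\mathcal N$. By (2.3) and the hypothesis, the restriction to this complement is nondegenerate and carries the whole index. So the form is positive definite on $\mathcal T$. $\square$

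It is convenient to work with a larger class than (2.2). A *model function* is, up to an additive constant, a function

$$f(\Lambda)=\operatorname{tr}(B^T\Lambda^{-1}B)+\operatorname{tr}(C\Lambda)+\operatorname{tr}(W\Lambda^2)+\sum_{l=1}^L\operatorname{tr}\big(W_l(\sigma_l+\Lambda)^{-1}\big),\tag{2.4}$$

where $B\in\mathbb R^{p\times m}$, $C$ is any symmetric matrix, and $W,W_l\succeq0$. We call a critical point $\Lambda$ of $f$ *good* if it is nondegenerate, its index is $m\operatorname{ind}\Lambda$, and $\sigma_l+\Lambda\succ0$ for all $l$.

**Lemma 2.2.** Let a finite set of good critical points of (2.4) be given, and let $n\ge m+p(L+2)$. Then some problem (1.1) has at least as many nondegenerate local minimizers as this set has points.

**Proof.** Nondegenerate critical points and their indices persist under perturbations that are small in $C^2$. As $\sigma\to\infty$,

$$\sigma^3\operatorname{tr}\big(W(\sigma+\Lambda)^{-1}\big)+\sigma\operatorname{tr}(W\Lambda)-\sigma^2\operatorname{tr}W\longrightarrow\operatorname{tr}(W\Lambda^2)$$

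in $C^2$ on bounded sets. So we may assume $W=0$, after changing $C$ and increasing $L$ by one.

Next choose $\Delta>0$ with $W'=\Delta^2I-C\succeq0$. In the same sense,

$$\Delta^2\operatorname{tr}\Lambda+\sigma^2\operatorname{tr}\big(W'(\sigma+\Lambda)^{-1}\big)-\sigma\operatorname{tr}W'\longrightarrow\operatorname{tr}(C\Lambda).$$

Increasing $L$ once more, we may assume $C=\Delta^2I$.

Write each $W_l$ as a sum of $p$ matrices $cc^T$. Now $f$ has the form (2.2). There are $m$ rows with $\lambda_i=0$, and the other rows satisfy $\lambda_i+\Lambda\succ0$ at the critical points in question. If necessary, add rows with $c_i=0$ and large $\lambda_i$ to reach $n$ rows. Lemma 2.1 applies, and different multipliers give different minimizers. $\square$

Following Bott [2], a manifold of critical points is called *nondegenerate* if, at each of its points, the kernel of the Hessian is the tangent space. We need the following classical fact.

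**Lemma 2.3.** Let $f_0,f_1$ be smooth functions on a manifold, and let $\mathcal C$ be a nondegenerate critical manifold of $f_0$ with index $i_0$. Let $x^*$ be a nondegenerate critical point of $f_1|_{\mathcal C}$ with index $i_1$. For small $\varepsilon>0$, the function $f_0+\varepsilon f_1$ has a nondegenerate critical point with index $i_0+i_1$, which tends to $x^*$ as $\varepsilon\to0$.

**Proof.** Take coordinates $(x,y)$ with $\mathcal C=\{y=0\}$. Then $\partial_xf_0=O(\|y\|^2)$ and $\partial_yf_0=H(x)y+O(\|y\|^2)$, where $H(x)$ is nonsingular and has index $i_0$.

Put $y=\varepsilon v$ and divide the gradient of $f_0+\varepsilon f_1$ by $\varepsilon$. At $\varepsilon=0$ we obtain the system

$$\partial_xf_1(x,0)=0,\qquad H(x)v+\partial_yf_1(x,0)=0.$$

It has a nonsingular solution with $x=x^*$, so the implicit function theorem gives the critical point. The Hessian there has diagonal blocks $\varepsilon\,\partial_{xx}f_1(x^*,0)+O(\varepsilon^2)$ and $H(x^*)+O(\varepsilon)$, and off-diagonal blocks $O(\varepsilon)$. Taking a Schur complement gives the nondegeneracy and the index. $\square$

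The terms of the sum in (2.4) are convex where $\sigma_l+\Lambda\succ0$, since their weights $W_l$ must be positive semidefinite. The next lemma shows that this sign restriction disappears on certain sets of multipliers.

**Lemma 2.4.** Let $\Lambda_0$ be symmetric and $E$ nonsingular. Let $\mathcal M$ be a set of matrices

$$\Lambda=\Lambda_0+EJE^T,\qquad J=J^T,\quad J^2=I,\tag{2.5}$$

on which $\operatorname{tr}J$ is constant. Let $\Gamma\subset\mathbb R$ be finite, and put $L=3|\Gamma|$. There exist $W_l\succ0$, numbers $\sigma_l$ and a rational function $w$ such that:

(i) $w'=0$ and $w''=-1$ at every point of $\Gamma$.

(ii) For every $\Lambda\in\mathcal M$, with eigenvalues $\mu_1,\dots,\mu_p$, all the matrices $\sigma_l+\Lambda$ are positive definite and

$$f_\Gamma(\Lambda):=\sum_{l=1}^L\operatorname{tr}\big(W_l(\sigma_l+\Lambda)^{-1}\big)=\text{const}+\sum_{j=1}^pw(\mu_j).$$

**Proof.** Put $A_\sigma=E^{-1}(\sigma+\Lambda_0)E^{-T}$ and $R_\sigma=E(A_\sigma^2-I)E^T$. For large $\sigma$ we have $A_\sigma\succ I$. Hence $R_\sigma\succ0$, and $\sigma+\Lambda=E(A_\sigma+J)E^T\succ0$ on $\mathcal M$. Since

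$$2(A_\sigma^2-I)=(A_\sigma-J)(A_\sigma+J)+(A_\sigma+J)(A_\sigma-J),$$

we have

$$\operatorname{tr}\big(R_\sigma(\sigma+\Lambda)^{-1}\big)=\operatorname{tr}(A_\sigma-J),\tag{2.6}$$

which is constant on $\mathcal M$.

Choose distinct large $\sigma_1,\dots,\sigma_L$. By Hermite interpolation there is a polynomial $\pi$ of degree less than $L$ such that $w(\mu)=\pi(\mu)/\prod_l(\sigma_l+\mu)$ satisfies $w=w'=0$ and $w''=-1$ on $\Gamma$. Write $w(\mu)=\sum_l\gamma_l/(\sigma_l+\mu)$. Take $W_l=\gamma_lI+\kappa R_{\sigma_l}$, with $\kappa$ so large that all these matrices are positive definite. Then (ii) follows from (2.6). $\square$

## 3. A Lower Bound for Every Number of Columns

**Theorem 3.1.** If $p\ge2$, $k\ge1$ and $n\ge6p^2k$, some problem (1.1) has at least $(2k)^{p-1}$ nondegenerate local minimizers.

**Proof.** Let $D=\operatorname{Diag}(1,\dots,p)$ and write $\Lambda=D^{1/2}JD^{1/2}$. Consider the model function, with $m=p$,

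$$f_0=\operatorname{tr}(D\Lambda^{-1})+\operatorname{tr}(D^{-1}\Lambda)=\operatorname{tr}(J^{-1}+J).$$

Every reflection $J=I-2vv^T$, $\|v\|=1$, is critical. In the variable $J$, the Hessian there is $2\operatorname{tr}(HJH)$, which has index $1$ and nullity $p-1$. Therefore

$$\mathcal M=\{D-2zz^T\mid z^TD^{-1}z=1\}$$

is a nondegenerate critical manifold of index $1$. It has the form (2.5).

Given $\mu_j\in(j-1,j)$ for $j=2,\dots,p$, define

$$\mu_1=-\frac{p!}{\mu_2\cdots\mu_p},\qquad z_i^2=\frac{\prod_j(i-\mu_j)}{2\prod_{l\ne i}(i-l)}>0.$$

This is the usual inverse formula for a rank-one modification (cf. [6]). The monic polynomials $\det(\mu I-D+2zz^T)$ and $\prod_j(\mu-\mu_j)$ agree at $\mu=1,\dots,p$, so they are equal. In particular, $\det(D-2zz^T)=-\det D$, which means that $z^TD^{-1}z=1$. The choices of signs of the $z_i$ give $2^{p-1}$ points of $\mathcal M$ with this spectrum, and $\mu_2,\dots,\mu_p$ are local coordinates at each of them.

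Fix $\rho>1$ with $\rho^k<p/(p-1)$. Take $\mu_j=(j-1)\rho^{i_j}$, where $i_2,\dots,i_p\in\{1,\dots,k\}$. Then $\mu_1=-p\rho^{-(i_2+\dots+i_p)}$. We obtain $(2k)^{p-1}$ points of $\mathcal M$ whose eigenvalues all lie in a set $\Gamma$ with $|\Gamma|\le2(p-1)k$.

By Lemma 2.4, these points are critical for $f_\Gamma|_{\mathcal M}$, with negative definite Hessian $-\sum_j(d\mu_j)^2$. By Lemma 2.3, they give nondegenerate critical points of $f_0+\varepsilon f_\Gamma$ with index $1+(p-1)=m\operatorname{ind}\Lambda$. These are good. Since $p+p(3|\Gamma|+2)\le6p^2k$, Lemma 2.2 completes the proof. $\square$

## 4. A Lower Bound of Order $n^p$

In this section $p\ge95$. Define

$$t=\lfloor(p-23)/6\rfloor\ge12,\qquad m=t+9,\qquad r=p-2m.$$

Since $6t+23\le p\le6t+28$, we have

$$p\le 8t+5,\qquad r\ge4t+5\ge2m+7.\tag{4.1}$$

Number the unit vectors of $\mathbb R^r$ as $e_0,\dots,e_{r-1}$, and put

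$$\mathcal I=\{0,1,2,3,\ 4t+1,4t+2,4t+3,4t+4\},\qquad \mathcal J=\{0,4,8,\dots,4t\}.$$

These sets meet only at $0$. By (4.1), they lie in $\{0,\dots,r-1\}$ and

$$\mathcal I+\mathcal J=\{0,\dots,8t+4\}\supseteq\{0,\dots,p-1\}.\tag{4.2}$$

Their union has $m-1$ elements. So at least $m+8$ unit vectors have indices outside it, and we call these *spare*.

We define two $r\times m$ matrices, listing the elements of $\mathcal I$ and $\mathcal J$ in increasing order.

- The first eight columns of $K$ are distinct spare vectors. Its other columns are $\sqrt2\,e_0,e_4,e_8,\dots,e_{4t}$.
- $A=A_0+\eta A_1$. The first eight columns of $A_0$ are the $e_i$ with $i\in\mathcal I$, and its other columns are zero. The columns of $A_1$ are $m$ distinct spare vectors not used in $K$.

Let $a$ be $\sqrt2$ times the first unit vector of $\mathbb R^m$, and let $b$ be the ninth unit vector. Then

$$K^TK=I+bb^T,\qquad A^TK=ab^T,\qquad \operatorname{rank}(A,K)=2m\ \text{ if }\eta\neq0.\tag{4.3}$$

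Let $P=\operatorname{Diag}(1,\dots,m)$ and $N=e_{r-1}\mathbf 1^T\in\mathbb R^{r\times m}$, where $\mathbf 1=(1,\dots,1)^T$. Let $T$ be the $r\times r$ tridiagonal matrix with diagonal entries $m+2$ and adjacent entries $1$. For an orthogonal $m\times m$ matrix $Q$, a symmetric $r\times r$ matrix $Y$ and a parameter $\delta$, define

$$\Lambda(Q,Y)=\begin{pmatrix}P&Q&N^T-\delta QK^T\\ Q^T&-I&\delta K^T\\ N-\delta KQ^T&\delta K&Y\end{pmatrix},\tag{4.4}$$

$$Y(Q)=T+A(Q-I)K^T+K(Q-I)^TA^T.\tag{4.5}$$

We first show that the eigenvalues of $\Lambda(Q,Y(Q))$ vary independently. Then we construct model functions which single out these matrices.

**Lemma 4.1.** For sufficiently small $\delta,\eta>0$, the matrix $\Lambda(I,T)$ is nonsingular, has simple eigenvalues, and has exactly $m$ negative ones. Moreover, the map which sends $Q$ to the ordered eigenvalues of $\Lambda(Q,Y(Q))$ has a derivative of rank $p$ at $Q=I$.

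**Proof.** All these conditions are open, so it suffices to verify them for $\delta=\eta=0$.

The Schur complement of the block $-I$ in $\Lambda(I,T)$ is

$$\begin{pmatrix}P+I&N^T\\N&T\end{pmatrix}.$$

It is strictly diagonally dominant with positive diagonal. Hence $\Lambda(I,T)$ is nonsingular and has $m$ negative eigenvalues.

Let $(x,y,z)$ be a unit eigenvector with eigenvalue $\mu$. The second block row gives

$$x=(\mu+1)y.\tag{4.6}$$

The first $r-1$ equations of the third block row form a three-term recurrence. They give

$$z_i=z_0\,\pi_i(\mu),\qquad i=0,\dots,r-1,\tag{4.7}$$

where $\pi_i$ is a monic polynomial of degree $i$ which depends only on $T$.

We claim that $z_0\ne0$. Otherwise $z=0$, and so $y\ne0$ by (4.6). The first block row becomes

$$[(\alpha-\mu)(\mu+1)+1]\,y_\alpha=0,\qquad \alpha=1,\dots,m.$$

It follows that $\mu\ne-1$ and that $y$ has exactly one nonzero entry. Then $\mathbf 1^Tx\ne0$, which contradicts the last equation of the third block row. This proves the claim. In particular, every eigenspace has dimension one.

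The tangent vectors at $Q=I$ are the skew-symmetric matrices $\Omega$. The derivative of $\mu$ along $\Omega$ is

$$2x^T\Omega y+2z^TA_0\Omega K^Tz,$$

and the first term vanishes by (4.6). Given $i\in\mathcal I$ and $l\in\mathcal J$, let $\alpha\le8$ and $\beta\ge9$ be the positions of the corresponding columns in $A_0$ and $K$. Take $\Omega_{\alpha\beta}=1=-\Omega_{\beta\alpha}$, with all other entries zero. Column $\beta$ of $A_0$ is zero. So, by (4.7), the derivative is

$$2z_0^2\,\pi_i(\mu)\pi_l(\mu),$$

multiplied by $\sqrt2$ if $l=0$.

By (4.2), we can choose $p$ directions for which the polynomials $\pi_i\pi_l$ have degrees $0,\dots,p-1$. Their values at the $p$ distinct eigenvalues form a nonsingular matrix. Since $z_0\ne0$ for each eigenvector, the derivative has rank $p$. $\square$

Fix $\delta,\eta>0$ as in Lemma 4.1. Let $\mathcal C$ be the manifold of matrices (4.4) with $(Q,Y)$ so close to $(I,T)$ that $\Lambda$ is nonsingular and $\operatorname{ind}\Lambda=m$. Let $\mathcal M\subset\mathcal C$ be the submanifold $Y=Y(Q)$.

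Split the identity matrix as $I_p=(E_1,E_2,E_3)$ according to the blocks of (4.4). Define

$$B=E_1(P+I)+E_3N,\qquad F=-E_2+\delta E_3K,$$

$$f_0(\Lambda)=\operatorname{tr}(B^T\Lambda^{-1}B)+\operatorname{tr}\Lambda_{11}+\operatorname{tr}\Lambda_{22}+\|\Lambda E_2-F\|^2.\tag{4.8}$$

This is a model function in which $B$ has $m$ columns.

**Lemma 4.2.** $\mathcal C$ is a nondegenerate critical manifold of $f_0$, with index $m(m+1)/2$.

**Proof.** At a point of $\mathcal C$, put $X=E_1+E_2Q^T$. By (4.4),

$$\Lambda X=B,\qquad \Lambda E_2-F=E_1Q.$$

Hence

$$\nabla f_0=-XX^T+E_1E_1^T+E_2E_2^T+E_1QE_2^T+E_2Q^TE_1^T=0,$$

and

$$\tfrac12\nabla^2f_0[H,H]=\operatorname{tr}\big((HX)^T\Lambda^{-1}HX\big)+\|HE_2\|^2.\tag{4.9}$$

The kernel of $H\mapsto(HX,HE_2)$ consists of the directions which change only the block $Y$. Modulo these directions, (4.9) is a restriction of the form $\operatorname{tr}(U^T\Lambda^{-1}U)+\|V\|^2$ on pairs of $p\times m$ matrices. This form is nondegenerate and has index $m^2$. Therefore, on the quotient,

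$$\text{index}+\text{nullity}\le m^2.\tag{4.10}$$

Varying $Q$ in $\mathcal C$ shows that this nullity is at least $m(m-1)/2$. To bound the index from below, take a symmetric $m\times m$ matrix $Z$ and put

$$H=\begin{pmatrix}-3QZQ^T&QZ&-2\delta QZK^T\\ ZQ^T&Z&0\\-2\delta KZQ^T&0&0\end{pmatrix}.$$

Then $HX=-2\Lambda E_2ZQ^T$. Since $E_2^T\Lambda E_2=-I$, the value of (4.9) is $-4\|Z\|^2+2\|Z\|^2$. So the index is at least $m(m+1)/2$. By (4.10), both lower bounds are equalities. $\square$

**Lemma 4.3.** There is a function $f_1(\Lambda)=\operatorname{tr}(W\Lambda^2)+\operatorname{tr}(C\Lambda)$, with $W\succeq0$, whose restriction to $\mathcal C$ is $\|Y-Y(Q)\|^2$ plus a constant.

**Proof.** Write $\equiv$ for equality on $\mathcal C$ up to an affine function of $(Q,Y)$. Since $Q$ and $Y$ are blocks of $\Lambda$, the nonconstant part of such a function can be removed by a term $\operatorname{tr}(C\Lambda)$.

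Put $M=KQ^TA^T$ and $U=E_3+2\delta^{-1}E_1A^T$. The three blocks of $\Lambda U$ are

$$N^T+2\delta^{-1}PA^T-\delta QK^T,\qquad \delta K^T+2\delta^{-1}Q^TA^T,\qquad Y-2M+2\delta^{-1}NA^T.$$

The squared norms of the first two are affine in $Q$, because $Q$ is orthogonal. Separating the symmetric and skew-symmetric parts of $Y-2M$, we get

$$\|\Lambda U\|^2\equiv\|Y-M-M^T\|^2+\|M-M^T\|^2\equiv\|Y-Y(Q)\|^2+\|M-M^T\|^2.$$

By (4.3), $\|M\|^2=\|A\|^2+\|AQb\|^2$ and $\operatorname{tr}(M^2)=(a^TQb)^2$. Hence

$$\|M-M^T\|^2\equiv2(Qb)^T(A^TA-aa^T)(Qb).\tag{4.11}$$

On the other hand, for any symmetric $m\times m$ matrix $V$, (4.3) and (4.4) give

$$\operatorname{tr}(E_1VE_1^T\Lambda^2)\equiv\delta^2\operatorname{tr}(VQK^TKQ^T)\equiv\delta^2(Qb)^TV(Qb).\tag{4.12}$$

Take $V=\delta^{-2}(\kappa I-2A^TA+2aa^T)$, with $\kappa$ so large that $V\succeq0$. The right sides of (4.11) and (4.12) then add up to the constant $\kappa$. So $W=UU^T+E_1VE_1^T$ has the required property. $\square$

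We can now prove the main result.

**Theorem 4.1.** If $p\ge95$, $k\ge1$ and $n\ge4p^2k$, some problem (1.1) has at least $k^p$ nondegenerate local minimizers.

**Proof.** On $\mathcal M$, the part of $\Lambda$ which depends on $Q$ is

$$E_1Q(E_2-\delta E_3K)^T+(E_3A)Q(E_3K)^T$$

plus its transpose. By (4.3), the matrix $(E_1,\ E_2-\delta E_3K,\ E_3A,\ E_3K)$ has rank $4m$. Complete it to a nonsingular matrix $E$. Then $\mathcal M$ has the form (2.5), with

$$J=\operatorname{Diag}\left(\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix},\begin{pmatrix}0&Q\\Q^T&0\end{pmatrix},I_{p-4m}\right).$$

The trace of $J$ is constant, so Lemma 2.4 is applicable.

By Lemma 4.1, the eigenvalues $\mu=(\mu_1,\dots,\mu_p)$ can be completed to local coordinates $(\mu,\xi)$ on $\mathcal M$ near $Q=I$. Let $\mu^0$ be their value at $Q=I$. The linear function $\ell(\Lambda)=\operatorname{tr}\Lambda_{12}$ equals $\operatorname{tr}Q$ on $\mathcal M$, and has a nondegenerate maximum there at $Q=I$. By the implicit function theorem, $\ell(\mu,\cdot)$ has a nondegenerate local maximum for every $\mu$ in a small open box around $\mu^0$.

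Choose $k$ values in each of the $p$ intervals which define this box, and let $\Gamma$ be the set of all chosen values. On $\mathcal M$ we have $f_\Gamma=\text{const}+\sum_jw(\mu_j)$. So each of the $k^p$ grid points defines a nondegenerate critical manifold $\{\mu=\text{const}\}$ of $f_\Gamma|_{\mathcal M}$, with index $p$.

We apply Lemma 2.3 three times, choosing small $\varepsilon_3,\varepsilon_2,\varepsilon_1>0$ in this order.

(a) On $\mathcal M$, the function $f_\Gamma+\varepsilon_3\ell$ has $k^p$ nondegenerate local maxima. Their index is $\dim\mathcal M=m(m-1)/2$.

(b) By Lemma 4.3, $\mathcal M$ is a nondegenerate critical manifold of $f_1|_{\mathcal C}$ with index $0$. So, on $\mathcal C$, the function $f_1+\varepsilon_2(f_\Gamma+\varepsilon_3\ell)$ has $k^p$ nondegenerate critical points with index $m(m-1)/2$.

(c) By Lemma 4.2, the model function

$$f_0+\varepsilon_1\big(f_1+\varepsilon_2(f_\Gamma+\varepsilon_3\ell)\big)$$

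has $k^p$ nondegenerate critical points with index $m(m+1)/2+m(m-1)/2=m^2$.

The points in (c) can be taken as close as we wish to those in (a). Hence they satisfy $\operatorname{ind}\Lambda=m$ and $\sigma_l+\Lambda\succ0$, and so they are good. Finally, $L\le3pk$ and $m+p(L+2)\le4p^2k$. The theorem follows from Lemma 2.2. $\square$

## 5. An Upper Bound of the Same Order

We use the multihomogeneous Bézout theorem (see [8]). Suppose that the unknowns of a square polynomial system are divided into groups of sizes $n_j$, and that equation $i$ has degree at most $d_{ij}$ in group $j$. Then the number of isolated complex solutions is at most the coefficient of $\prod_jy_j^{n_j}$ in $\prod_i\sum_jd_{ij}y_j$.

**Theorem 5.1.** Fix $G$ and $\Delta$. For almost every $g$, problem (1.1) has at most $2^{p^2}(2n)^p$ stationary points. For every $g$, it has at most this number of strict local minimizers.

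**Proof.** Consider the map $\Phi(S,\Lambda)=-GS-S\Lambda$, defined for feasible $S$ and symmetric $\Lambda$. Its domain and its target both have dimension $np$. The pairs for which $\Lambda$ has a multiple eigenvalue, or some $\lambda_i+\Lambda$ is singular, form a null set. The image of this set is also null. By Sard's theorem, almost every $g$ is a regular value of $\Phi$ outside that image. Fix such a $g$.

At a stationary point, $\nabla h(\Lambda)=0$. If $H$ is in the kernel of $\nabla^2h(\Lambda)$, then $Z=\mathcal L^{-1}(SH)$ is a tangent vector by (2.3), and $d\Phi(-Z,H)=0$. So $H=0$. Thus $\Lambda$ is a nonsingular zero of $\nabla h$, and it is isolated even among complex symmetric matrices.

There are $2^pp!$ ways of writing $\Lambda=U\operatorname{Diag}(\mu_1,\dots,\mu_p)U^T$ with $U=(u_1,\dots,u_p)$ orthogonal. Each gives an isolated complex solution of the system

$$U^TU=I,\qquad \sum_{i=1}^n\frac{(c_i^Tu_j)(c_i^Tu_l)}{(\lambda_i+\mu_j)(\lambda_i+\mu_l)}=\begin{cases}\Delta^2,&j=l,\\0,&j<l.\end{cases}$$

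Multiply equation $(j,l)$ by $\prod_i(\lambda_i+\mu_j)(\lambda_i+\mu_l)$. Take the entries of $U$ as one group of unknowns, and each $\mu_j$ as a group by itself. The Bézout number is the coefficient of $y_0^{p^2}y_1\cdots y_p$ in

$$(2y_0)^{p(p+1)/2}\prod_{j\le l}(2y_0+ny_j+ny_l).$$

For each $j\ge1$, the coefficients of $y_j$ in the factors add up to $(p+1)n$. So the Bézout number is at most $2^{p^2}((p+1)n)^p$. Dividing by $2^pp!$ and using $(p+1)^p/p!\le e^p$, we obtain the first assertion.

Now let $g$ be arbitrary, and take any finite set of strict local minimizers. They have disjoint compact neighborhoods in the feasible set, on whose boundaries $q$ is larger than at the respective minimizers. After any sufficiently small change of $g$, each neighborhood still contains a local minimizer. So the second assertion follows from the first. $\square$

Theorems 4.1 and 5.1 show that $\nu(n,p)=\Theta(n^p)$ for every fixed $p\ge95$.

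## 6. Application to Problems With Additional Constraints

Proposition 1.1 of [7] suggests the following strategy for a problem with side constraints. First list the local minimizers of the problem without them. Then test these points for feasibility, and treat separately the cases in which a side constraint is active. On a sphere, the list consists of the global minimizers and at most one other point.

For (1.1), no strict local minimizer $S^*$ can be left out of a list which is to serve for all side constraints. Indeed, on the feasible set, the linear inequality

$$\operatorname{tr}(S^{*T}S)\ge p\Delta^2-\varepsilon^2/2\tag{6.1}$$

is equivalent to $\|S-S^*\|\le\varepsilon$. For small $\varepsilon>0$, the point $S^*$ is the unique global solution of (1.1) with the additional constraint (6.1), and this constraint is inactive at $S^*$.

Therefore, for each fixed $p\ge95$, there are open sets of data on which any such list has $\Omega(n^p)$ entries. By Theorem 5.1, for almost all of these data it is shorter than the list of all stationary points by at most a factor depending only on $p$.

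We have not optimized the threshold $95$, which comes from the index sets used in (4.1) and (4.2). In particular, we leave open whether $\nu(n,2)$ grows linearly, quadratically, or at an intermediate rate.
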